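# A sharp window threshold for parametric estimation of convolutionally observed elliptic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion process is observed at times $0,h_n,\dots,T_n=nh_n$ through moving averages, the longest of which has length $\tau_n$. Nakakita and Uchida obtained consistent estimators of its parameters when $\tau_n=O(h_n)$. We determine how far this restriction can be relaxed for smooth, stationary, uniformly elliptic, dissipative and uniformly identifiable models in any dimension. As $h_n\to0$, consistent estimation is possible in all such models if and only if $T_n-\tau_n\to\infty$, whether or not the windows are known. The mean squared error is $O\big((T_n-\tau_n)^{-1}+h_n^2\log^4h_n\big)$, and an explicit example shows that the first term cannot be improved. The obstruction is the confusion of a diffusion with its mirror image. In dimension one, for analytic coefficients with bounded derivatives and a known window, there is no other obstruction to consistency, however long the window is. The reason is that such a diffusion is determined, up to translation and reflection, by the law of the difference of two independent copies.

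## 1. Introduction

Let $\{X_t\}_{t\in\mathbf R}$ be the stationary solution of the $d$-dimensional stochastic differential equation
$$
\mathrm dX_t=b(X_t,\beta)\,\mathrm dt+a(X_t,\alpha)\,\mathrm dw_t .
$$
Here $w$ is a standard Wiener process and the functions $a$ and $b$ are given. The parameter $\theta=(\alpha,\beta)$ ranges over a compact convex set $\Theta=\Theta_1\times\Theta_2$ in a Euclidean space. The data are $\{\overline X_{kh_n}:k=0,\dots,n\}$, where $h_n\to0$, $T_n:=nh_n\to\infty$, and
$$
\overline X^{(i)}_t:=\int_0^1X^{(i)}_{t-v\tau^{(i)}}\,\mathrm dv,\qquad \tau^{(i)}:=\rho^{(i)}h_n,\qquad i=1,\dots,d .
$$
Thus the $i$-th axis is averaged over a window of length $\tau^{(i)}$. This is the convolutional observation scheme of Nakakita and Uchida (2019, 2020), and $\rho\in[0,\infty)^d$ is their smoothing parameter.

Windows of at most one sampling step are treated by Gloter (2006), Ditlevsen and Sørensen (2004), Gloter and Gobet (2008) and Fukasawa and Ogihara (2020); the last two papers give efficiency bounds. Nakakita and Uchida allow overlapping windows of unknown length. They prove consistency for $\rho$, $\alpha$ and $\beta$ with $\rho$ fixed, so their windows still shrink like $h_n$. The moment estimators of Azencott et al. (2015) also require the observed process to approach the latent one. Garegnani and Zanoni (2021) use moving averages of fixed length, but their estimators have access to the unaveraged path as well.

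For longer windows $\overline X$ no longer approximates $X$. For example, the drift estimator of Nakakita and Uchida regresses the slope of $\overline X$ at time $t$ on $b(\overline X_{t-\tau},\beta)$, up to a few sampling steps. Take $b=-\beta x$, constant $a$ and a fixed $\tau>0$, and put $z=\beta\tau$. The population regression coefficient is then $\beta(1-e^{-z})^2/\{2(z-1+e^{-z})\}$, which is smaller than $\beta$.

We let $\rho=\rho_n$ be an arbitrary sequence and ask when $\theta$ can still be estimated. The answer depends on the *surplus*
$$
S_n:=T_n-\max_i\tau_n^{(i)} .
$$
We work under conditions [A1]–[A3] below. They include uniform ellipticity and dissipativity, and are stronger than those of Nakakita and Uchida.

1. If $S_n\to\infty$, an estimator that does not know the windows has mean squared error $O(S_n^{-1}+h_n^2\log^4h_n)$. The window may therefore be almost as long as the whole record.
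2. In an explicit model, every estimator has maximal mean squared error at least $c/(1+S_n^+)$, and none is consistent unless $S_n\to\infty$. This holds even for known windows and a continuous record.
3. If $d=1$, the window is known, and the coefficients are analytic with bounded derivatives, then for every window sequence $\theta$ can be estimated consistently up to the reflection of $X$ about its mean.

To see where $S_n$ comes from, take $d=1$. Since $\tau\,\mathrm d\overline X_t/\mathrm dt=X_t-X_{t-\tau}$, the record determines $X$ on $[-\tau,T]$ only up to a $\tau$-periodic function of mean zero. Group the times by their residue modulo $\tau$. Each group of values is then seen up to a common shift. When $T/2\le\tau\le T$, the residues with three members fill an interval of length $T-\tau$, and the others have two. For large $\tau$ the members of a group are nearly independent. Three independent replicates, seen up to a common shift, reveal all cumulants of order at least two. Two replicates cannot tell $X$ from $-X$.

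Recovering a law from differences of three replicates is the idea of Kotlarski (1967); see also Li and Vuong (1998). Our upper bound applies it to pieces of one path, uniformly over unknown windows. The lower bound uses a reflection of path space that leaves the whole record unchanged, including its level. The third result solves a phase retrieval problem. Its proof uses commutators of the generator with the observed function, a device familiar from the estimation algebras of nonlinear filtering (Hazewinkel and Marcus, 1982).

Section 2 fixes notations and assumptions. Section 3 locates the windows, and Section 4 estimates $\theta$. Section 5 gives the lower bounds, Section 6 treats windows beyond the threshold, and Section 7 is a summary. All proofs are in Appendix A.

## 2. Notations and assumptions

### 2.1. Notations

We put $A=aa^T$ and $x^+=\max(x,0)$. The generator, semigroup and invariant law are $\mathcal L_\theta$, $P^\theta_t$ and $\nu_\theta$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\operatorname{cum}$ for joint cumulants and $\mathrm{KL}$ for Kullback–Leibler divergence. The index $n$ is often omitted.

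The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $h$, $\rho$ or $\theta$.

The *mirror image* of a scalar stationary process $X$ with mean $\mu$ is $2\mu-X$.

### 2.2. Assumptions

**[A1]** The derivatives $\partial_x^j\partial_\alpha^ia$ and $\partial_x^j\partial_\beta^ib$, $0\le i,j\le2$, are continuous and have polynomial growth in $x$, uniformly in $\theta$. The derivatives $\partial_xa$ and $\partial_xb$ are bounded.

**[A2]** For all $x$ and $\theta$, we have $cI_d\le A(x,\alpha)\le CI_d$ and $x^Tb(x,\beta)\le-c|x|^2+C$.

**[A3]** For all $\theta,\theta'\in\Theta$,
$$
\nu_\theta\big(\|A(\cdot,\alpha)-A(\cdot,\alpha')\|^2+|b(\cdot,\beta)-b(\cdot,\beta')|^2\big)\ge c|\theta-\theta'|^2 .
$$

Condition [A3] is a uniform version of the identifiability condition of Nakakita and Uchida. The next condition is used only in Section 6.

**[A4]** $d=1$, and for each $\theta$ the functions $A$ and $b$ are real-analytic in $x$, with every $x$-derivative of order at least one bounded.

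## 3. Estimation of the smoothing parameter

It will be enough to locate each window to within two sampling steps. The second differences
$$
\xi^{(i)}_k:=\overline X^{(i)}_{kh}-2\overline X^{(i)}_{(k-1)h}+\overline X^{(i)}_{(k-2)h}
$$
are negatively correlated at a lag close to $\rho^{(i)}$. Accordingly, put
$$
\hat c_i(l):=\frac1{(n-1-l)h}\sum_{k=2}^{n-l}\xi^{(i)}_k\xi^{(i)}_{k+l},\qquad
\hat\rho^{(i)}:=\min\Big\{1\le l\le n-2:\ \hat c_i(l)\le-\frac{\hat c_i(0)}{16}\Big\},
$$
with $\hat\rho^{(i)}=n$ if there is no such lag.

**Theorem 1.** *Under [A1] and [A2], if $h\le1/4$ and $S\ge1$, then*
$$
\sup_{\theta\in\Theta}P_\theta\Big(\max_i|\hat\rho^{(i)}-\rho^{(i)}|\ge2\Big)\le C(S^{-1}+h^2).
$$

## 4. Least square estimation from cumulants

Fix pairs $(i_j,\phi_j)_{j\ge1}$ with $i_j\in\{1,\dots,d\}$ and $\phi_j\in C_c^\infty(0,1)$. Choose them so that $\{\phi_j:i_j=i\}$ is dense in $L^1(0,1)$ for each $i$. Define
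$$
U_j(t):=\int\phi_j(s-t)X_s^{(i_j)}\,\mathrm ds .
$$
Let $\kappa_q(\theta)$ be the vector of all cumulants $\operatorname{cum}_\theta(U_{j_1}(0),\dots,U_{j_p}(0))$ with $1\le p\le q$ and $j_1,\dots,j_p\le q$.

**Lemma 2.** *Under [A1]–[A3], each $\kappa_q$ is continuous, and there is a $q$ such that $|\kappa_q(\theta)-\kappa_q(\theta')|\ge c|\theta-\theta'|$ on $\Theta\times\Theta$.*

Fix this $q$. We estimate $\kappa_q$ from differences of $U_j$ over long lags, chaining several windows together when they are short. Put
$$
\hat\tau_i:=\hat\rho^{(i)}h,\qquad \hat S:=T-\max_i\hat\tau_i,\qquad L:=\log^2\min(1/h,\hat S),\qquad J_i:=\lceil L/\hat\tau_i\rceil .
$$
With $i=i_j$, define
$$
D_j(t):=\hat\tau_i\sum_{k=1}^n\phi_j(kh-t)\big(\overline X^{(i)}_{kh}-\overline X^{(i)}_{(k-1)h}\big),
$$
$$
B_j(t):=\sum_{l=0}^{J_i-1}D_j(t-l\hat\tau_i),\qquad F_j(t):=-\sum_{l=1}^{J_i}D_j(t+l\hat\tau_i).
$$
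The statistics $B_j(t)$ and $F_j(t)$ approximate $U_j(t)-U_j(t-W_i)$ and $U_j(t)-U_j(t+W_i)$ respectively, where $W_i:=J_i\hat\tau_i\ge L$.

We now define the estimate $\hat\kappa$ of $\kappa_q$. For $p\ge2$, its entry with index $(j_1,\dots,j_p)$ is the joint cumulant of
$$
F_{j_1}(t),\ B_{j_2}(t),\ \dots,\ B_{j_p}(t)
$$
when $t$ is drawn uniformly from $\mathbb T:=h\mathbf Z\cap[L,\hat S-L-1]$. For $p=1$, the entry is $(\int\phi_j)\,n^{-1}\sum_{k=1}^n\overline X^{(i_j)}_{kh}$.

Let $\hat\theta_n$ be a measurable minimiser of $|\hat\kappa-\kappa_q(\theta)|^2$ over $\Theta$. If $\hat S<4$ or $\mathbb T$ is empty, let it be any fixed point of $\Theta$.

**Theorem 3.** *Under [A1]–[A3], for all $h\le1/4$ and all $\rho\in[0,\infty)^d$ with $S\ge1$,*
$$
\sup_{\theta\in\Theta}\mathbf E_\theta|\hat\theta_n-\theta|^2\le C\big(S^{-1}+h^2\log^4h\big).
$$

**Remark 1.** Suppose $nh_n^3\log^4h_n=O(1)$. Then the rate $T_n^{-1/2}$, which is the usual drift rate under direct observation, holds for all windows of length at most $(1-\varepsilon)T_n$, for any fixed $\varepsilon>0$.

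## 5. Lower bounds

The information that separates a diffusion from its mirror image is controlled by the surplus alone.

**Theorem 4.** *Let $d=1$ and $A\equiv\sigma^2>0$. Let $b$ satisfy [A2] and have bounded continuous derivatives of orders one to three. Write $\nu$ for the invariant law and $\mu$ for its mean, and put $\check b(x)=-b(2\mu-x)$. Let $Q$ and $\check Q$ be the laws of the continuous record $\{\overline X_t\}_{0\le t\le T}$ for the diffusion and for its mirror image. Then, for all $T>0$ and $\tau\ge0$,*
$$
\mathrm{KL}(Q\,\|\,\check Q)\le\frac{3(T-\tau)^+}{2\sigma^2}\,\nu\big((b-\check b)^2\big)+C .
$$
*The constant depends only on $\sigma$, the constants in [A2], and bounds for $|b(0)|$ and the three derivatives.*

We apply this to a family that is closed under reflection. Let
$$
f(x)=\sin x-\tfrac12e^{3/4}\sin2x,\qquad a=I_d,\qquad
b^{(i)}(x,\beta)=-x^{(i)}+\frac{\beta^{(i)}f'(x^{(i)})}{2\{1+\beta^{(i)}f(x^{(i)})\}},\tag{1}
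$$
where $\beta\in[-1/4,1/4]^d$ and $\Theta_1$ is a single point.

**Theorem 5.** *Model (1) satisfies [A1]–[A3]. For every $n$, $h$ and $\rho$,*
$$
\inf_{\tilde\beta}\sup_\beta\mathbf E_\beta|\tilde\beta-\beta|^2\ge\frac c{1+S^+},
$$
*where the estimators may use $\rho$ and the continuous record on $[0,T]$. If $S_n$ does not tend to $+\infty$, no sequence of such estimators is consistent at every $\beta$.*

**Corollary 6.** *Fix $d$, a sequence $h_n\to0$ and a sequence $\rho_n\in[0,\infty)^d$. The following are equivalent.*

1. *$S_n\to\infty$.*
2. *In every $d$-dimensional model satisfying [A1]–[A3], the estimator $\hat\theta_n$ is uniformly consistent.*
3. *Every such model has a pointwise consistent estimator, possibly using $\rho_n$.*

*If also $S_n^+h_n^2\log^4h_n=O(1)$, the minimax mean squared error in model (1) has exact order $(1+S_n^+)^{-1}$.*

## 6. Windows beyond the threshold

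When $\tau\ge T$, the slope of the record is the difference of two stretches of $X$ with disjoint interiors. The next theorem says how much such a difference retains.

**Theorem 7.** *Let $X$ and $\tilde X$ be stationary scalar diffusions whose coefficients satisfy [A2] and [A4], and let $X'$ and $\tilde X'$ be independent copies of them. Suppose that $X-X'$ and $\tilde X-\tilde X'$ have the same joint moments at all finite sets of times in $[0,1]$. Then $\tilde X$ has the law of $x_0+X$ or of $x_0-X$, for some constant $x_0$.*

**Remark 2.** The analogous statement for random variables is false. For independent $Y_1$ and $Y_2$, the variables $Y_1+Y_2$ and $Y_1-Y_2$ have the same symmetrisation, but in general their laws are not related by a translation or a reflection. The theorem also fails for $d\ge2$, since one may reflect just one of two independent asymmetric components.

Let $\check\theta$ be the parameter of the mirror image of the diffusion with parameter $\theta$, if that image belongs to the model. It is unique by Lemma 2. Otherwise put $\check\theta=\theta$.

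**Theorem 8.** *Assume [A1]–[A4], $h_n\to0$ and $T_n\to\infty$. Let $\rho_n\ge0$ be an arbitrary known sequence. There are estimators $\tilde\theta_n$ such that, for every $\theta$,*
$$
\min\big(|\tilde\theta_n-\theta|,|\tilde\theta_n-\check\theta|\big)\to0\quad\text{in }P_\theta\text{-probability}.
$$
*Suppose moreover that $A$ does not depend on $x$. Then a consistent estimator of $\theta$ exists if and only if $S_n\to\infty$ or $\check\theta=\theta$ for all $\theta\in\Theta$.*

## 7. Summary

For the class [A1]–[A3], the restriction $\tau_n=O(h_n)$ can be weakened to $T_n-\tau_n\to\infty$ and no further. Apart from a discretisation term, the worst-case rate is $(T_n-\tau_n)^{-1/2}$. For analytic scalar models with additive noise and a known window, Theorem 8 decides consistency for each individual model and each window sequence.

The lower bound concerns the drift, and we do not claim that the rate is optimal for $\alpha$ alone. The integer $q$ in Lemma 2 comes from a compactness argument and is not explicit. The equivalence in Theorem 8 is not proved for state-dependent $A$.

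## Appendix A. Proofs

Notation introduced within a proof is local to it.

### Preliminary estimates

Let $\|x\|$ denote the $1/4$-Hölder norm of a path on $[0,1]$, including its supremum norm. Let $X^{\theta,x}$ be the solution started from $x$ at time zero, always with the same Wiener process. We use three standard consequences of [A1] and [A2], all uniform in $\theta$.

**(E1)** We have $\nu_\theta(e^{c|x|^2})\le C$. For $R\ge1$ and $|g(x)|\le e^{R|x|}$,
$$
|P_t^\theta g(x)-\nu_\theta(g)|\le C_Re^{R|x|-c_Rt}.
$$
The first bound follows from the Lyapunov function $e^{c|x|^2}$. The second is Harris' theorem (Hairer and Mattingly, 2011) with the Lyapunov function $\exp(R\sqrt{1+|x|^2})$; ellipticity gives the minorisation on balls. In particular, $X$ is strongly mixing at an exponential rate.

**(E2)** For continuous $g$ of exponential growth, $P_1^\theta g$ is locally Lipschitz and $|\partial_xP_1^\theta g|\le C(P_1^\theta|g|^2)^{1/2}$. This follows from the Bismut–Elworthy–Li formula (Elworthy and Li, 1994).

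**(E3)** We have $\mathbf Ee^{R\|X^{\theta,x}\|}\le C_Re^{C_R|x|}$ and
$$
\mathbf E\|X^{\theta,x}-X^{\theta',x'}\|^2\le C\big\{|x-x'|^2+(1+|x|)^C|\theta-\theta'|^2\big\}.
$$
These follow from the inequalities of Burkholder–Davis–Gundy and Gronwall, together with Kolmogorov's chaining argument. For the first bound, note that the martingale part has sub-Gaussian increments because $a$ is bounded.

**Lemma 9.** *Let $\eta_j$ be a function of $X$ on $[t_j,t_j+1]$ with $\|\eta_j\|_{4p}\le M$, for $j=1,\dots,p$. With constants depending also on $p$ and $M$, the following hold.*

*(i) $|\operatorname{cum}(\eta_1,\dots,\eta_p)|\le C\exp(-c\max_{j,k}|t_j-t_k|)$.*

*(ii) If $|t_j-t_k|\ge u$ whenever $j\in I$ and $k\notin I$, then $|\operatorname{Cov}(\prod_{j\in I}\eta_j,\prod_{k\notin I}\eta_k)|\le Ce^{-cu}$.*

*Proof.* Order the $t_j$. The inequality of Davydov (1968) bounds a covariance by a constant times the two $L^4$ norms and the square root of the mixing coefficient. So the expectation of any subproduct factorises across a gap of length $u$, with error $O(e^{-cu})$.

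For (i), factorise across the largest gap. The joint cumulant of two independent nonempty groups is zero.

For (ii), cut the ordered list at every change between $I$ and its complement. The expectation of the full product equals the product of the expectations of the resulting runs, up to $O(e^{-cu})$. So does the product of the two separate expectations. ∎

For a measurable functional $\Phi$ of paths on $[0,1]$, let $[\Phi]_R$ be the least $M$ such that
$$
|\Phi(x)|\le Me^{R\|x\|},\qquad|\Phi(x)-\Phi(y)|\le M\|x-y\|e^{R\max(\|x\|,\|y\|)} .
$$

**Lemma 10.** *For each $R\ge1$, $|\mathbf E_\theta\Phi-\mathbf E_{\theta'}\Phi|\le C_R[\Phi]_R|\theta-\theta'|$.*

*Proof.* Let $[\Phi]_R=1$ and $g_\theta(x)=\mathbf E\Phi(X^{\theta,x})$. By (E3), there is an $R'$ such that $|g_\theta(x)|\le Ce^{R'|x|}$ and
$$
|g_\theta(x)-g_{\theta'}(x')|\le C(|x-x'|+|\theta-\theta'|)e^{R'\max(|x|,|x'|)} .
$$
Hence $|\nu_{\theta'}(g_\theta-g_{\theta'})|\le C|\theta-\theta'|$.

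The function $v=\sum_{k\ge0}\{P_k^\theta g_\theta-\nu_\theta(g_\theta)\}$ solves $v=g_\theta-\nu_\theta(g_\theta)+P_1^\theta v$. By (E1) and (E2), it is locally Lipschitz with $|v|+|\partial_xv|\le Ce^{R'|x|}$. Therefore
$$
\nu_{\theta'}(g_\theta)-\nu_\theta(g_\theta)=\nu_{\theta'}(v-P_1^\theta v)=\nu_{\theta'}(P_1^{\theta'}v-P_1^\theta v).
$$
This is $O(|\theta-\theta'|)$ by (E3). ∎

### Proof of the result in Section 3

*Proof of Theorem 1.* We may assume that $S$ is large. Fix an axis and drop its index.

**Step 1: the correlations.** Let $\Lambda(u)=(1-|u-1|)^+$. Then
$$
\xi_k=\int g(k-s/h)\,\mathrm dX_s,\qquad g(u)=\int_0^1\Lambda'(u-v\rho)\,\mathrm dv .
$$
For $\rho>0$ we have $g=\{\Lambda-\Lambda(\cdot-\rho)\}/\rho$. In all cases $g$ is supported in $[0,2]\cup[\rho,\rho+2]$.

Moreover, $\sup|g|\le C(\int g^2)^{1/2}$. For $\rho\ge2$ this is explicit. For $\rho\le2$ it holds because $|g|\le1$ and $\int g^2$ is positive and continuous in $\rho$. As $\hat\rho$ is scale invariant, we rescale $g$ and $\xi$ so that $\int g^2=1$.

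Put $\gamma(l)=\int g(u)g(u+l)\,\mathrm du$. Since $\sum_{l\in\mathbf Z}g(u+l)=0$ almost everywhere, $\sum_{l\ge1}\gamma(l)=-1/2$. Suppose $l\ge1$ and $|l-\rho|\ge2$. Then $\gamma(l)=0$ if $l\ge2$. If $l=1$, then $\rho\ge3$ and $\gamma(1)>0$. At most four integers satisfy $|l-\rho|<2$, so some $l\ge1$ among them has $\gamma(l)\le-1/8$.

Let $\bar A=\nu_\theta(A^{(i,i)})\ge c$, and consider the event
$$
\max_{0\le l<\rho+2}|\hat c(l)-\bar A\gamma(l)|\le\bar A/32.\tag{2}
$$
On this event $31\bar A/32\le\hat c(0)\le33\bar A/32$. So no lag $l\le\rho-2$ passes the threshold, and the lag just found does. It remains to bound the probability that (2) fails.

**Step 2: the drift.** Write $h^{-1/2}\xi_k=m_k+h^{1/2}\delta_k$, where $m_k$ comes from the martingale part of $X$ and $\delta_k$ from the drift. The sequence $(m_k,\delta_k)$ is stationary, with uniformly bounded moments of every order.

The contribution to $\hat c(l)$ of all terms containing a $\delta$ is at most $Ch^{1/2}Z$, simultaneously for all $l$. Here $Z$ is the largest average of $m_k^2+\delta_k^2$ over an initial or final segment of $\{2,\dots,n\}$. The maximal ergodic inequality in $L^4$ gives $\|Z\|_4\le C$. Thus $P(h^{1/2}Z>c)\le Ch^2$.

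**Step 3: the martingale.** Split $m_k=\sum_em_{k,e}$, where $m_{k,e}$ is the integral over the cell $[(k-e-1)h,(k-e)h]$. At most five integers $e$ occur. The average defining $\hat c(l)$ has $N_l=n-1-l\ge S/(2h)$ terms.

If $e'\ne e+l$, the products $m_{k,e}m_{k+l,e'}$ involve distinct cells, and they form a martingale difference sequence in $k$. By Burkholder's inequality, their average has fourth moment at most $CN_l^{-2}$. Summing over $l<\rho+2$ gives at most $Ch/S$.

The case $e'=e+l$ occurs for at most 25 triples $(e,e',l)$. The products then have mean $\bar A\int_e^{e+1}g(u)g(u+l)\,\mathrm du$, and each is a function of $X$ on one cell. By Lemma 9, their average has variance at most $C/(N_lh)\le C/S$.

For each $l$ the means add up to $\bar A\gamma(l)$. Markov's inequality and a union bound finish the proof. ∎

### Proofs of the results in Section 4

*Proof of Lemma 2.* Continuity follows from Lemma 10. Suppose that the inequality fails for every $q$. Then there are $\theta_q\ne\theta_q'$ with
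$$
|\kappa_q(\theta_q)-\kappa_q(\theta'_q)|\le\epsilon_q/q,\qquad\epsilon_q:=|\theta_q-\theta_q'| .
$$
Put $\Lambda_q\Phi=(\mathbf E_{\theta_q}\Phi-\mathbf E_{\theta_q'}\Phi)/\epsilon_q$. Let $\mathcal N$ be the linear space of functionals with $\Lambda_q\Phi\to0$. By Lemma 10, it is closed under convergence in each $[\cdot]_R$. It contains, in turn, the following functionals.

- All polynomials in the $U_j(0)$. Indeed, moments are polynomials in cumulants, and each cumulant is bounded on $\Theta$.
- All polynomials in $(x_0,x_t)$, for $t\in[0,1]$. Indeed, point evaluations are limits of the functionals $U_j(0)$ in the dual of the Hölder norm.
- All functionals $\exp\{\mathrm i(u^Tx_0+v^Tx_t)\}$. Their Taylor series converge in $[\cdot]_R$ for $R>|u|+|v|$.
- All functionals $G(x_0,x_t)$ with $G\in C^1_c$. To see this, periodise $G$ with a large period, which changes the functional little in $[\cdot]_1$. Then take Fejér means, which converge in $C^1$.

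Pass to a subsequence along which $\theta_q\to\theta_0$, $\theta_q'\to\theta_0'$ and $(\theta_q-\theta_q')/\epsilon_q$ converges. By [A1] and convexity, the quotients
$$
\{A(\cdot,\alpha_q)-A(\cdot,\alpha_q')\}/\epsilon_q\quad\text{and}\quad\{b(\cdot,\beta_q)-b(\cdot,\beta_q')\}/\epsilon_q
$$
converge locally in $C^1$, with a common polynomial bound. Call the limits $\dot A$ and $\dot b$, and let $\dot{\mathcal L}=\frac12\operatorname{tr}(\dot A\partial_x^2)+\dot b^T\partial_x$. By [A3], (E1) and Lemma 10,
$$
\nu_{\theta_0}(\|\dot A\|^2+|\dot b|^2)\ge c.\tag{3}
$$

For $f,g\in C_c^\infty$, Dynkin's formula gives
$$
\mathbf E_\theta\big[f(X_0)\{g(X_t)-g(X_0)\}\big]=\int_0^t\mathbf E_\theta[f(X_0)\mathcal L_\theta g(X_s)]\,\mathrm ds .
$$
Subtract this identity at $\theta_q'$ from that at $\theta_q$, and divide by $\epsilon_q$. The left side tends to zero. The right side is
$$
\int_0^t\Lambda_q\big(f(x_0)\mathcal L_{\theta_q'}g(x_s)\big)\,\mathrm ds+\int_0^t\mathbf E_{\theta_q}\big[f(X_0)\,\epsilon_q^{-1}(\mathcal L_{\theta_q}-\mathcal L_{\theta_q'})g(X_s)\big]\,\mathrm ds .
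$$
The first integrand is bounded and tends to zero, because $\mathcal L_{\theta_q'}g\to\mathcal L_{\theta_0'}g$ in $C^1$. Hence $\int_0^t\mathbf E_{\theta_0}[f(X_0)\dot{\mathcal L}g(X_s)]\,\mathrm ds=0$.

Divide by $t$ and let $t\downarrow0$. We obtain $\nu_{\theta_0}(f\dot{\mathcal L}g)=0$ for all $f$ and $g$. Taking $g$ locally linear, and then locally quadratic, shows that $\dot b$ and $\dot A$ vanish $\nu_{\theta_0}$-almost everywhere. This contradicts (3). ∎

**Lemma 11.** *Let $h\le1/4$ and $L\ge1$. Suppose that the $\hat\rho^{(i)}$ are deterministic positive integers with $|\hat\rho^{(i)}-\rho^{(i)}|<2$. For $p\ge1$ and $i=i_j$,*
$$
\|B_j(t)-U_j(t)+U_j(t-W_i)\|_p\le C_pLh,\qquad\|F_j(t)-U_j(t)+U_j(t+W_i)\|_p\le C_pLh .
$$
*The first bound holds for $t\in[L,T-1]$, and the second for $t\in[0,\hat S-L-1]$.*

*Proof.* Drop the indices. In the stated ranges, every argument of $D$ that occurs lies in $[0,T-1]$. Since $J\min(1,\hat\tau)\le L+1$, it suffices to show that
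$$
\|D(t)-U(t)+U(t-\hat\tau)\|_p\le C_ph\min(1,\hat\tau),\qquad t\in[0,T-1].\tag{4}
$$
Let $\phi_h(s)=\phi(h\lceil s/h\rceil-t)$. Since $U'(t)=\int\phi(s-t)\,\mathrm dX_s$, we have
$$
D(t)-U(t)+U(t-\hat\tau)=\hat\tau\int_0^1\!\!\int\{\phi_h(s+v\tau)-\phi(s-t+v\hat\tau)\}\,\mathrm dX_s\,\mathrm dv .
$$
For each $v$, the integrand is $O(h)$ and is supported in an interval of bounded length. This gives the bound $C_ph\hat\tau$, which proves (4) when $\tau<1$.

When $\tau\ge1$, use instead
$$
D(t)=\frac{\hat\tau}\tau\int\phi_h(s)(X_s-X_{s-\tau})\,\mathrm ds .
$$
Replace $\hat\tau/\tau$ by $1$, then $\phi_h$ by $\phi(\cdot-t)$, and then $U(t-\tau)$ by $U(t-\hat\tau)$. Each replacement costs $O(h)$ in $L^p$. ∎

*Proof of Theorem 3.* As $\Theta$ is bounded, we may assume that $S$ is large. By Theorem 1, we may restrict attention to the event $\max_i|\hat\rho^{(i)}-\rho^{(i)}|<2$. On it, $\hat\rho$ takes at most $4^d$ values. It is therefore enough to bound the risk with $\hat\rho$ replaced by each of these deterministic values. Then $\#\mathbb T\ge cS/h$, and Lemma 2 gives
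$$
|\hat\theta_n-\theta|\le C\min\big(1,|\hat\kappa-\kappa_q(\theta)|\big).
$$

The entries with $p=1$ are unbiased. They have variance at most $C/T$, by Lemma 9 and Minkowski's inequality in the variable $v$ defining $\overline X$.

For $p\ge2$, let $F_j^*$ and $B_j^*$ be the exact differences appearing in Lemma 11. Replacing $F,B$ by $F^*,B^*$ changes every empirical moment by $O(Lh)$ in $L^2$.

A product of starred variables is a signed sum of products $\prod_lU_{j_l}(t+o_l)$, with offsets in $O=\{0,\pm W_1,\dots,\pm W_d\}$. By Lemma 9(ii), the covariance of such products at $t$ and $t'$ is at most
$$
C\sum_{o,o'\in O}e^{-c|t-t'+o-o'|}.
$$
The sum of this bound over $t'\in\mathbb T$ is at most $C/h$. Thus every empirical moment of the $F$ and $B$ differs from the corresponding population moment of the $F^*$ and $B^*$ by $O(S^{-1/2}+Lh)$ in $L^2$.

Now expand $\operatorname{cum}(F^*_{j_1}(t),B^*_{j_2}(t),\dots,B^*_{j_p}(t))$ by multilinearity. One term is the required entry of $\kappa_q(\theta)$. In every other term, either the first time is at least $t+L$ and the second at most $t$, or the first is $t$ and another is at most $t-L$. By Lemma 9(i), these terms are $O(e^{-cL})=O(h+S^{-1})$.

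Cumulants are polynomials in moments, and the population moments are bounded. Hence
$$
\mathbf E\min\big(1,|\hat\kappa-\kappa_q(\theta)|\big)^2\le C(S^{-1}+L^2h^2).
$$
Since $L\le\log^2h$, the theorem follows. ∎

### Proofs of the results in Section 5

*Proof of Theorem 4.* Replacing $X$ by $(X-\mu)/\sigma$, we assume that $\mu=0$ and $\sigma=1$.

**Step 1: densities.** Let $P$, $\check P$ and $P_0$ be the laws on $C[-\tau,T]$ of $X$, of $-X$, and of the stationary Ornstein–Uhlenbeck process with drift $-x$. Write the invariant densities under $P$ and $P_0$ as $\psi^2$ and $\psi_0^2$, so that $b=\psi'/\psi$. Put
$$
g=\log(\psi/\psi_0),\qquad G(x)=\{b(x)^2+b'(x)-x^2+1\}/2 .
$$
Girsanov's theorem and Itô's formula give
$$
\log\frac{\mathrm dP}{\mathrm dP_0}(x)=g(x_{-\tau})+g(x_T)-\int_{-\tau}^TG(x_t)\,\mathrm dt .
$$
For $\check P$, replace $x$ by $-x$ on the right.

We have $|g|\le C(1+x^2)$ and $|G'|+|G''|\le C(1+|x|)$. Integration by parts, in the form $\nu(u')=-2\nu(bu)$ with $u=\check b-b$, yields
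$$
\mathbf E[G(-X_0)-G(X_0)]=\tfrac12\nu\big((b-\check b)^2\big)=:\Delta\le C.\tag{5}
$$

**Step 2: a projection.** For an interval $I=[t_0,t_1]$ of length $|I|\ge1$, put
$$
e_0(t)=\frac{\sinh(t_1-t)}{\sinh|I|},\qquad e_1(t)=\frac{\sinh(t-t_0)}{\sinh|I|},\qquad e=1-e_0-e_1 .
$$
For $y\in C(I)$, define
$$
\Pi y=y_{t_0}e_0+y_{t_1}e_1+\zeta(y)e,\qquad
\zeta(y)=\frac{\int_Iy-(y_{t_0}+y_{t_1})\tanh(|I|/2)}{|I|-2\tanh(|I|/2)} .
$$
Then $\Pi$ is a projection. The function $y-\Pi y$ vanishes at both endpoints and has integral zero.

An Ornstein–Uhlenbeck bridge on $I$ has the form $y=y_{t_0}e_0+y_{t_1}e_1+Z$, with $Z$ centred Gaussian. The covariance of $Z$ is a multiple of the Dirichlet Green function of $1-\partial_t^2$. So $\operatorname{Cov}(Z_t,\int_IZ)$ is a multiple of $e(t)$. It follows that
$$
y-\Pi y=Z-e\int_IZ\Big/\int_Ie
$$
is centred and independent of $\Pi y$. Hence $y\mapsto2\Pi y-y$ preserves the law of the bridge.

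**Step 3: a reflection that fixes the record.** Let
$$
I_2=[(T-\tau)^+,\min(\tau,T)],\qquad I_1=[T-\tau,0].
$$
Discard either interval if it is empty or shorter than one.

For $t$ in the interior of $I_2$, the set $t+\tau\mathbf Z$ meets $[-\tau,T]$ exactly in $\{t-\tau,t\}$. For $t$ in the interior of $I_1$, it meets $[-\tau,T]$ only in $t$. The part $E$ of $[-\tau,T]$ outside $I_2$, $I_2-\tau$ and $I_1$ has length at most $3(T-\tau)^++3$.

For $t\in I_2$, put $y_t=x_t+x_{t-\tau}$ and define
$$
(\mathcal Rx)_t=-x_{t-\tau}+(\Pi y)_t,\qquad(\mathcal Rx)_{t-\tau}=-x_t+(\Pi y)_t .
$$
Put $\mathcal Rx=-x+2\Pi x$ on $I_1$, and $\mathcal Rx=x$ on $E$.

The difference $x-\mathcal Rx$ equals $y-\Pi y$ on both $I_2$ and $I_2-\tau$, and $2(x-\Pi x)$ on $I_1$. It is therefore the restriction of a continuous $\tau$-periodic function with mean zero, which vanishes at $-\tau$ and $T$. Consequently $x$ and $\mathcal Rx$ have the same moving averages throughout $[0,T]$. If both intervals were discarded, $\mathcal R$ is the identity.

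The map $\mathcal R$ keeps $x_t-x_{t-\tau}$ fixed on $I_2$ and sends $y$ to $2\Pi y-y$. With its form on $I_1$, this shows that it is an involution.

Under $P_0$, condition on the path outside the interiors of the three intervals. The three pieces are then independent bridges, and those on $I_2$ and $I_2-\tau$ have the same covariance. Their sum and difference are thus conditionally independent, and the sum is again a bridge, with doubled covariance. By Step 2, $\mathcal R$ preserves $P_0$.

The law of $\mathcal RX$ therefore has $P_0$-density $(\mathrm dP/\mathrm dP_0)\circ\mathcal R$. The data processing inequality gives
$$
\mathrm{KL}(Q\|\check Q)\le\mathrm{KL}(P\circ\mathcal R^{-1}\|\check P)
=2\mathbf E[g(X_0)-g(-X_0)]+\mathbf E\int_{-\tau}^T\{G(-(\mathcal RX)_t)-G(X_t)\}\,\mathrm dt .
$$
The first term is bounded. By (5), the set $E$ contributes at most $3(T-\tau)^+\Delta+C$.

**Step 4: the reflected intervals cost a constant.** After the contributions of $I_2$ and $I_2-\tau$ are combined, what remains is a sum of at most three terms
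$$
\mathbf E\int_I\{G(Y_t-\ell_t)-G(Y_t)\}\,\mathrm dt.\tag{6}
$$
Here $Y$ is $X$ or its shift by $\tau$, and $\ell=\Pi y$, with $y=X+X_{\cdot-\tau}$ on $I_2$ and $y=2X$ on $I_1$.

Write $\ell_t=\zeta+\varepsilon_t$, where $\zeta=\zeta(y)$ and $\varepsilon=(y_{t_0}-\zeta)e_0+(y_{t_1}-\zeta)e_1$. Since $X$ is centred, $\mathbf E\zeta=0$. By Lemma 9(i), the second and fourth cumulants of $\int_IX$ are $O(|I|)$. The denominator of $\zeta$ is at least $c|I|$. Hence
$$
\|\zeta\|_4\le C|I|^{-1/2},\qquad\|\varepsilon_t\|_4\le C\big(e^{-(t-t_0)}+e^{-(t_1-t)}\big).
$$
By Taylor's formula, the absolute value of (6) is at most
$$
\Big|\mathbf E\Big[\zeta\int_IG'(Y_t)\,\mathrm dt\Big]\Big|+C\int_I\|\varepsilon_t\|_4\,\mathrm dt+C\int_I\|\ell_t\|_4^2\,\mathrm dt .
$$
The last two terms are bounded. The first is a covariance, because $\mathbf E\zeta=0$. Lemma 9 gives $\operatorname{Var}(\int_IG'(Y_t)\,\mathrm dt)\le C|I|$, so it is bounded as well. ∎

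*Proof of Theorem 5.* Since $|f|<2.1$, conditions [A1] and [A2] hold. The coordinates are independent, so consider one of them.

Its invariant density is $\pi^{-1/2}e^{-x^2}\{1+\beta f(x)\}$. The identity $\int x\sin(kx)e^{-x^2}\mathrm dx=\frac{\sqrt\pi}2ke^{-k^2/4}$ shows that the mean is zero for every $\beta$. As $f$ is odd, $-b(-x,\beta)=b(x,-\beta)$. So the mirror image has parameter $-\beta$. Furthermore,
$$
b(x,\beta)-b(x,\beta')=\frac{(\beta-\beta')f'(x)}{2\{1+\beta f(x)\}\{1+\beta'f(x)\}} .
$$
Thus $\nu_\beta(|b(\cdot,\beta)-b(\cdot,\beta')|^2)$ has exact order $|\beta-\beta'|^2$, and [A3] holds.

Choose an axis with the longest window. Compare the two parameters equal to $\pm\delta$ on this axis and to zero elsewhere. By Theorem 4, the divergence between the laws of the records is at most $C(1+\delta^2S^+)$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Apply this to the sign of the relevant coordinate of an estimator. Taking $\delta=\frac14(1+S^+)^{-1/2}$ gives the risk bound.

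If $S_n$ does not tend to $+\infty$, pass to a subsequence on which $S_n^+$ is bounded and the chosen axis is fixed. Taking $\delta=1/4$ excludes consistency. ∎

*Proof of Corollary 6.* Theorem 3 shows that 1 implies 2, and clearly 2 implies 3. Theorem 5 shows that 3 implies 1. The last assertion combines the two theorems, using the boundedness of $\Theta$ when $S<1$. ∎

### Proofs of the results in Section 6

*Proof of Theorem 7.* Call a quantity *determined* if it is the same for $X$ and $\tilde X$. Let $\mathcal L$ be the generator, $\nu$ the invariant law, and $M$ the operator of multiplication by $x$. All operators act on smooth functions whose derivatives have polynomial growth. By [A4], they preserve this class.

**Step 1: words in two operators.** On $\mathbf R^2$, put $\boldsymbol{\mathcal L}=\mathcal L_1+\mathcal L_2$ and $\mathbf M=M_1-M_2$, where the subscript names the variable. Let $Z=(X,X')$ and $Y=X-X'$. We claim that for every word $\mathbf w$ in $\boldsymbol{\mathcal L}$ and $\mathbf M$, the quantities
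$$
\mathbf E\big[Y_{t_1}\cdots Y_{t_k}(\mathbf w1)(Z_t)\big],\qquad0\le t_1\le\dots\le t_k\le t<1,
$$
are determined. For the empty word this is the hypothesis. Prefixing $\mathbf M$ inserts a factor $Y_t$. By Dynkin's formula, prefixing $\boldsymbol{\mathcal L}$ takes the right derivative in $t$. The claim follows by induction. In particular, $(\nu\otimes\nu)(\mathbf w1)$ is determined.

**Step 2: from two copies to one.** Call an iterated commutator of $\mathcal L$ and $M$ *even* if $M$ occurs in it an even number of times. This includes $\mathcal L$ itself. Operators in different variables commute. So if $E$ is even, the same commutator formed from $\boldsymbol{\mathcal L}$ and $\mathbf M$ is $\mathbf E=E_1+E_2$.

For even commutators $E^1,\dots,E^k$, it follows that
$$
(\nu\otimes\nu)(\mathbf E^1\cdots\mathbf E^k1)=\sum_{I\subset\{1,\dots,k\}}\nu(E^I1)\,\nu(E^{I^c}1),
$$
where $E^I$ is the ordered product over $I$. The right side is $2\nu(E^1\cdots E^k1)$ plus terms involving only shorter products. By induction, $\nu(w1)$ is determined for every polynomial $w$ in even commutators.

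In particular, if several such polynomials are multiplication operators in both models, their joint moments under $\nu$ are determined.

**Step 3: a nonconstant even commutator.** Use the coordinate $u=\int_0^xA^{-1/2}$, and let primes now denote derivatives in $u$. Then $\mathcal L=\frac12\partial_u^2+m\partial_u$, where $m=b/\sqrt A-\frac12\partial_x\sqrt A$. Write the invariant density of $u$ as $\psi^2$. Then $m=\psi'/\psi$ and
$$
\psi\mathcal L\psi^{-1}=\tfrac12\partial_u^2-V,\qquad V=\frac{m^2+m'}2=\frac{\psi''}{2\psi}.
$$
These functions are analytic, and $V=O(1+u^2)$. Conjugation by $\psi$ fixes multiplication operators, so the identities below may be checked with $\frac12\partial_u^2-V$ in place of $\mathcal L$.

We have $[[\mathcal L,M],M]=A$, so the mean and variance of $A$ are determined. Hence $A$ is either nonconstant in both models or the same constant $\sigma^2$ in both. In the first case put $\varphi=A$. In the second case put
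$$
\varphi=\sigma^{-2}\big[[\mathcal L,M],[\mathcal L,[\mathcal L,M]]\big]=V'' .
$$
If this function is also constant, the constant is determined. It is positive, since $V\to\infty$ by [A2]. After a translation of $u$, the difference $\tilde V-V$ is then constant, and we go directly to Step 6.

From now on $\varphi$ is nonconstant in both models. By [A4], $\varphi$ and its first three derivatives are $O(1+|u|)$ in either case.

**Step 4: a determined law.** Put $K=[\mathcal L,\varphi]$. After conjugation, $K=\varphi'\partial_u+\varphi''/2$. Direct calculation gives two multiplication operators:
$$
\gamma:=[K,\varphi]=\varphi'^2,\qquad
\chi:=K^2-\gamma\mathcal L-\mathcal L\gamma=2\varphi'^2V-\tfrac12\varphi'\varphi'''-\tfrac34\varphi''^2.\tag{7}
$$
By Step 2, the joint moments of $(\varphi,\gamma,\chi)$ are determined.

For a polynomial $p$, consider the signed measure $\nu(p(\varphi,\gamma,\chi);\gamma\in\cdot)$. Its moments are determined. It has exponential tails, by (E1) and $\gamma=O(1+u^2)$. So the measure itself is determined.

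Integrating powers of $(1+\gamma)^{-1}$ against these measures shows that $(\varphi,\gamma,\chi/(1+\gamma))$ has determined moments. This vector is $O(1+u^2)$, so it has an exponential moment. Hence its law is determined, and so is the law of $(\varphi,\gamma,\chi)$.

**Step 5: matching the coordinates.** Take an open interval on which $\varphi'\ne0$. For almost every $u$ in it, $(\varphi,\gamma,\chi)(u)$ lies in the range of $(\tilde\varphi,\tilde\gamma,\tilde\chi)$. Since $\gamma(u)>0$, any preimage lies in $\{\tilde\varphi'\ne0\}$.

That set is a countable union of intervals, on each of which $\tilde\varphi$ has an analytic inverse. For one of these inverses, the analytic map $\iota=\tilde\varphi^{-1}\circ\varphi$ satisfies
$$
\tilde\gamma\circ\iota=\gamma,\qquad\tilde\chi\circ\iota=\chi
$$
on a set of positive measure. By analyticity, both identities hold on an interval.

Differentiating $\tilde\varphi\circ\iota=\varphi$ and using the first identity gives $\iota'^2=1$. So $\iota(u)=\pm u+u_0$. The second identity and (7) then give $\tilde V\circ\iota=V$ on that interval. By analyticity, $\tilde V\circ\iota=V$ and $\tilde\varphi\circ\iota=\varphi$ on all of $\mathbf R$.

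Replace $\tilde X$ by $-\tilde X$ if necessary, and shift the origin of its coordinate $u$. Then $\tilde V=V$ and $\tilde A=A$ as functions of $u$.

**Step 6: conclusion.** In all cases we now have $\tilde A=A$ and $\tilde V-V=k$, a constant. The function
$$
\psi\tilde\psi'-\psi'\tilde\psi=\psi\tilde\psi(\tilde m-m)
$$
is integrable by (E1). Its derivative is $2k\psi\tilde\psi$, so it is monotone. It therefore vanishes, and $\tilde m=m$.

The two diffusions thus have the same law in the coordinate $u$. Since $\mathrm dx/\mathrm du=\sqrt A$ in both, their original coordinates differ by a constant. ∎

*Proof of Theorem 8.* Define $B_j$ using $\hat\rho=\max(1,\lfloor\rho\rfloor)$ and $L=\log^2\min(1/h,T)$. Average over $t\in h\mathbf Z\cap[L,T-1]$. The first bound of Lemma 11 applies without any restriction on $\tau$.

The variance bound in the proof of Theorem 3 holds with $T$ in place of $S$. Together with Lemma 9(ii), it shows that each empirical joint moment of the $B_j$ converges in probability to the corresponding joint moment of the variables $\int\phi_j(s)(X_s-X_s')\,\mathrm ds$.

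List these limits as $m_1(\theta),m_2(\theta),\dots$, and let $m_0(\theta)$ be the mean of $X$. The latter is estimated consistently by the sample mean. Call the estimates $\hat m_k$, and let $\tilde\theta_n$ minimise
$$
\sum_{k\ge0}2^{-k}\min\big(1,|\hat m_k-m_k(\vartheta)|\big),\qquad\vartheta\in\Theta .
$$
Each $m_k$ is continuous by Lemma 10, and $\Theta$ is compact. So the distance from $\tilde\theta_n$ to the set
$$
\{\vartheta:m_k(\vartheta)=m_k(\theta)\text{ for all }k\}
$$
tends to zero in probability.

The $\phi_j$ are dense in $L^1(0,1)$, and joint moments are continuous in time. So the diffusions with parameters $\theta$ and $\vartheta$, for $\vartheta$ in this set, satisfy the hypothesis of Theorem 7. They also have the same mean. Hence the second is either the first or its mirror image. By Lemma 2, $\vartheta\in\{\theta,\check\theta\}$. This proves the first assertion.

Sufficiency in the second assertion follows from the first and from Theorem 3. For necessity, suppose that $\check\theta\ne\theta$ for some $\theta$ and that $S_n^+$ is bounded along a subsequence. By Theorem 4, the laws of the data under $\theta$ and $\check\theta$ have bounded divergence along that subsequence. No estimator is then consistent at both points. ∎
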